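\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ub}{\bar u}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Playing Well Against Two No-Regret Players Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimizer plays a repeated finite game against learners who run a standard no-regret algorithm such as Hedge. How should he play, and does the number of learners matter? D'Andrea raised these questions and found a payoff that stationary play always guarantees.

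We prove that with two learners the first question has no algorithmic answer. For every $\epsilon>0$ there is a fixed three-player game, with optimizer payoffs in $\{0,1\}$, in which some strategy makes the average payoff tend to $1$, while under every randomized algorithm its lower limit is almost surely at most $\epsilon$. We determine the exact difficulty: an oracle suffices for near-optimal play in all games if and only if it computes a complete consistent extension of Peano arithmetic. It is also undecidable whether the optimizer can guarantee $1$ or at most $\epsilon$. The impossibility results hold for all mean-based algorithms with a given polynomial rate, and they fail with one learner. They also hold for learners with two actions each, for whom Hedge has no internal regret. Finally, the value against two Hedge learners remains impossible to approximate when payoffs are taken in expectation and the horizon is known.
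\end{abstract}

\section{Introduction}

A finite game with $n$ players is played again and again. The first $n-1$ players, the learners, use no-regret algorithms. The last player, the optimizer, knows this. What is his best course of action? Does the answer depend on the number of learners? These are the two questions of D'Andrea \cite{DA}.

For one learner with no internal regret the answer is simple. Deng, Schneider and Sivan \cite{DSS} showed that, in a nondegenerate game, the optimizer can approach the Stackelberg value by repeating one mixed action, and that he cannot do better. This action is found by linear programming \cite{CS}. D'Andrea showed that the Stackelberg guarantee is lost with several learners. He proved that stationary play still secures the pessimistic correlated Stackelberg value when the learners have no internal regret, and a Hannan analogue of it when they have no regret. These are lower bounds. They leave open how much more can be obtained from the algorithms in common use, and how to obtain it.

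We show that neither can be computed. In our main result we build, from any effectively closed set $F\subseteq[0,1]$, a game with two learners. Each point of $F$ yields a strategy that earns the largest possible payoff, $1$. Conversely, almost every play that earns more than $\epsilon$ in the long run reveals a point of $F$. This has three consequences.
\begin{itemize}
\item No algorithm distinguishes games in which the optimizer can guarantee $1$ from games in which he can guarantee at most $\epsilon$.
\item In one fixed game he can guarantee $1$, but no algorithm guarantees more than $\epsilon$, even if it is randomized and designed for that game and those learners.
\item Near-optimal play against Hedge learners is exactly as hard as completing Peano arithmetic.
\end{itemize}
We prove that the first two statements fail with a single learner, so the change occurs between one learner and two. The construction also has a form with more learners, each with two actions and no internal regret. Thus the property that reduces the one-learner problem to a linear program does not even make the general problem computable.

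These results concern almost sure long-run guarantees, as in the last theorem of \cite{DA}. When the horizon is finite and known, near-optimal play can be computed by backward induction. We show by a second construction that even then the limit of the optimal expected payoff against two Hedge learners cannot be approximated.

The learners' own interaction in our games is trivial, since the first learner's payoff does not depend on the second. The first learner's actions reveal whether the optimizer obeys certain linear rules. The second keeps an account of the violations, and the optimizer is paid while this account is positive. The difficulty is that learners are unreliable near ties and during an arbitrarily long initial period, and that occasional cheating costs the optimizer almost nothing. We let him feed the account at a sublinear rate that the rules themselves enforce. This covers the learners' noise, but is too little to corrupt the computation that the rules describe.

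\paragraph{Other related work}
Mean-based learners were introduced in \cite{BMSW}. Against one learner, finite-horizon optimal play is NP-hard for fictitious play \cite{ADD}, and NP-hard to approximate for Hedge \cite{ADR} and for general mean-based learners \cite{SV}. These reductions already use learner actions as alarms. Several learners are studied in \cite{CWWZ} for auctions. Collina, Fullerton, Liu and Weinberg \cite{CFLW} show that learners with no internal regret can be jointly manipulated, and that preventing this is possible but PPAD-hard. Andrade, Frongillo and Piliouras \cite{AFP} prove that reachability is undecidable for the continuous-time replicator dynamics, a setting with no optimizer and no sampling noise. Computable strategies with no computable best reply appear in \cite{Kn,NZ,DS}. There the opponent's program is built for the purpose, whereas here it is a textbook algorithm and only the payoff table is designed.

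We borrow several tools. The coding of machines by piecewise affine maps is classical \cite{Mo,BBKPT}. The use of recursive calls to make a machine work from every configuration is due to Hooper \cite{Ho}. Jeandel \cite{Je} used it to build a machine that runs forever from some configuration but from no computable one. The majority argument for randomized algorithms is that of Jockusch and Soare \cite{JS}.

\section{Model}

\subsection{Games and Guarantees}
A game $G$ has players $1,\dots,n$, finite action sets $A_i$, and rational payoffs $u_i$, extended multilinearly. Player $n$ is the optimizer. We write $B=A_n$ and assume $0\le u_n\le1$. At each stage $t\geq 1$ the players move simultaneously and then observe the profile $a^t$. We write $b^t=a^t_n$. A strategy maps past profiles to mixed actions. The optimizer's average payoff is
\[
\ub_M=\frac1M\sum_{t=1}^Mu_n(a^t).
\]

\begin{definition}
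A strategy of the optimizer \emph{guarantees} $v$ against given learners if $\liminf_M\ub_M\ge v$ almost surely.
\end{definition}

\subsection{No-Regret}
The \emph{score} of an action $a\in A_i$ at stage $t$ is $U^t_i(a)=\sum_{s<t}u_i(a,a^s_{-i})$. A learner has \emph{no regret} if, against any opponents, her total payoff before stage $t$ is almost surely at least $\max_aU_i^t(a)-o(t)$. She has \emph{no internal regret} if the same comparison holds on the stages where she played any given action. With two actions these properties coincide.

Fix a rational $\theta\in(1/2,1)$ for the whole paper. We use an almost sure version of the definition in \cite{BMSW}.

\begin{definition}
Learner $i$ makes a \emph{mistake} at stage $t$ if $U^t_i(a^t_i)<\max_aU^t_i(a)-t^\theta$. She is \emph{mean-based} if, against any opponents, she almost surely makes $O(M^\theta)$ mistakes in the first $M$ stages. The constant may depend on the play.
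\end{definition}

\begin{example}
\emph{Hedge} plays $a$ with probability proportional to $\exp(\eta_tU^t_i(a))$. Unless stated otherwise $\eta_t=t^{-1/2}$, and then Hedge has no regret \cite{CL}. The conditional probability of a mistake is at most $|A_i|\exp(-t^{\theta-1/2})$. This is summable, so Hedge is mean-based.

More generally, follow-the-regularized-leader with a bounded regularizer and this rate trails the best score by $O(\sqrt t)$ in conditional expectation. Its probability of a mistake is $O(t^{1/2-\theta})$, so by Azuma's inequality it is mean-based when $\theta\ge3/4$. Fictitious play makes no mistakes at all.
\end{example}

\subsection{Computability}
A strategy is \emph{algorithmic} if it is implemented by a Turing machine with fair coins, which almost surely produces an action at each stage. Hedge is algorithmic. A sequence $X$ \emph{computes} a real number if some machine with oracle $X$ approximates that number to any requested precision.

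A set $F\subseteq[0,1]$ is \emph{effectively closed} if
\[
F=[0,1]\setminus\bigcup_{j}(l_j,r_j)
\]
for a computable sequence of rationals $-1\le l_j<r_j\le2$. Such a set is specified by a program for the sequence. Likewise, a subset of $\{0,1\}^\N$ is effectively closed if its complement is a computably enumerable union of cylinders.

Call $\omega\in\{0,1\}^\N$ \emph{separating} if $\omega_j=i$ whenever the $j$-th Turing machine, on input $j$, outputs $i\in\{0,1\}$. No separating sequence is computable, by diagonalization. We recall a classical result.

\begin{theorem}[{see \cite[Chapter 10]{So}}]\label{PA}
For an oracle $X$, the following are equivalent: $X$ computes a complete consistent extension of Peano arithmetic; $X$ computes a separating sequence; $X$ computes an element of every nonempty effectively closed subset of $\{0,1\}^\N$.
\end{theorem}

Such an oracle is said to have \emph{PA degree}.

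\section{Preliminary Results}

We begin with one learner, to show that the phenomena of the next section need two.

\begin{proposition}\label{one}
Let $n=2$.
\begin{enumerate}
\item[(i)] If some strategy guarantees $v$ against all mean-based learners, then for every $\eta>0$ some algorithmic strategy guarantees $v-\eta$ against all of them.
\item[(ii)] There is an algorithm that, given $G$ and rationals $0\le v'<v$, distinguishes the following two cases: some strategy guarantees $v$ against all mean-based learners; no strategy guarantees more than $v'$ against any of them.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider polygonal paths $Y:(0,\infty)\to\R^B_+$ with nondecreasing coordinates and $\|Y(t)\|_1=t$. Let $BR(y)$ be the set of the learner's best replies to $y$, and put
\[
g_Y(t)=\min_{a\in BR(Y(t))}u_2(a,Y'(t)),\qquad \bar g_Y(t)=\frac1t\int_0^tg_Y .
\]
Call $Y$ a \emph{loop} if $Y(ct)=cY(t)$ for some rational $c>1$ and $Y$ has finitely many vertices per period, all rational. Its \emph{value} is $\min_t\bar g_Y(t)$. On one period $g_Y$ is a step function with rational breakpoints, so the value is a rational number that can be computed.

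A loop gives an algorithmic strategy: play the mixed action $Y(t)-Y(t-1)$ at stage $t$, with $Y(0)=0$. The action counts are almost surely $Y(t)+o(t)$. Remove small neighbourhoods of the times at which $Y'$ or $BR(Y)$ changes, making up an arbitrarily small fraction of time. At the remaining stages, every action outside $BR(Y(t))$ trails the best score by an amount linear in $t$. By the law of large numbers for martingales, the strategy guarantees the value of the loop against all mean-based learners.

(i) It suffices to find a loop of value at least $v-5\eta$. Let $y^t$ be the mixed action prescribed by the given strategy. Consider the learner who minimizes $u_2(a,y^t)$ among the actions that are not mistakes. By Azuma's inequality there is a play in which the optimizer's counts are $\sum_{s\le t}y^s+o(t^\theta)$ and the averages of $u_2(a_1^t,y^t)$ have lower limit at least $v$. Let $Y$ move on $[t-1,t]$ with a rational velocity within $2^{-t}$ of $y^t$. For large $t$, no best reply to a point of this segment would be a mistake at stage $t$. Hence $\liminf\bar g_Y\ge v$.

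Take a sequence of integers along which $(Y(t)/t,\bar g_Y(t))$ converges. Choosing from it a large $t_1$ and then a much larger $t_2$, we get $\bar g_Y\ge v-\eta$ on $[t_1,\infty)$ and
\[
t_1\le\eta t_2,\qquad \bar g_Y(t_2)\ge\bar g_Y(t_1)-\eta,\qquad Y(t_2)/t_2\le(1+\eta)Y(t_1)/t_1 .
\]
For the last inequality, note that a coordinate with limit $0$ is either always zero or already positive at $t_1$. Put $c=(1+\eta)t_2/t_1$. Let $Z$ be the loop that follows $Y$ on $[t_1,t_2]$ and then goes straight to $cY(t_1)$. Then
\[
\bar g_Z(t_1)=\bar g_Z(ct_1)\ge\frac{\bar g_Y(t_2)-\eta}{1+\eta}\ge\bar g_Y(t_1)-3\eta .
\]
So $\bar g_Z\ge\bar g_Y-3\eta\ge v-4\eta$ on $[t_1,t_2]$, and $\bar g_Z\ge v-5\eta$ on $[t_2,ct_1]$.

(ii) Let $v''=(v+v')/2$ and $D=2|A_1||B|(1+\max|u_1|)$. Let $\mathcal T$ be the tree of finite plays in which, at every stage $t$, the learner's action trails the best score by at most $D$ and $t\ub_t\ge v''t-D$. Search in parallel for a loop of value at least $v''$ and for an empty level of $\mathcal T$.

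In the second case there is no such loop. Moreover $\mathcal T$ is finite. Otherwise it has an infinite branch, and the optimizer guarantees $v''$ against the mean-based learner who follows this branch as long as he does and uses fictitious play otherwise.

In the first case such a loop $Y$ exists, and we check that $\mathcal T$ is infinite. Let $a(s)$ be a piecewise constant minimizer in the definition of $g_Y(s)$, and put $J_{a,b}(t)=\int_0^t\mathbf 1_{a(s)=a}Y_b'(s)\,ds$. List the pair $(a,b)$ each time $J_{a,b}$ reaches a new positive integer, in chronological order. When $(a,b)$ is listed at time $s$, we have $a\in BR(Y(s))$, the list has at most $s$ entries, and all its counts are within $1$ of $J(s)$. So the list is an infinite branch of $\mathcal T$.
\end{proof}

The proof relies on the fact that a small detour has a small cost. A second learner can remember the detour. The following games are built on this idea.

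\begin{definition}\label{audit}
An \emph{audit game} is specified by a \emph{fine} $K>0$ and a finite set $B$ of \emph{commands}. Each command $b$ has a \emph{move} $f(b)\in\Q^D$, a \emph{credit} $r(b)\in\Q$, and a finite set $\Gamma(b)$ of rational linear forms on $\R^D$, its \emph{guards}. Let $\Gamma=\bigcup_b\Gamma(b)$.

The optimizer chooses $b\in B$. The first learner, the \emph{inspector}, chooses $a\in\{0,1\}^\Gamma$. The second, the \emph{auditor}, chooses $c\in\{0,1\}$. The stage is \emph{fined} if $a_\ell=0$ for some $\ell\in\Gamma(b)$. The payoffs are
\[
u_1=\sum_{\ell\in\Gamma}a_\ell\,\ell(f(b)),\qquad u_2=c\,\bigl(r(b)-K\mathbf 1_{\text{fined}}\bigr),\qquad u_3=c .
\]
In the \emph{split form} of the game, each bit $a_\ell$ is chosen by a separate inspector with payoff $a_\ell\,\ell(f(b))$. Every learner then has two actions.
\end{definition}

The \emph{state} at stage $t$ is $z^t=\sum_{s<t}f(b^s)$. The \emph{balance} is the sum of the credits before stage $t$, minus $K$ times the number of fined stages before $t$. The inspector's score is $\sum_\ell a_\ell\,\ell(z^t)$, and the auditor's score is $c$ times the balance. So in both forms, at a stage without mistakes,
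\begin{equation}\label{signs}
\begin{aligned}
\ell(z^t)>t^\theta&\ \Rightarrow\ a_\ell=1, &\qquad \ell(z^t)<-t^\theta&\ \Rightarrow\ a_\ell=0,\\
\text{balance}>t^\theta&\ \Rightarrow\ c=1, & \text{balance}<-t^\theta&\ \Rightarrow\ c=0 .
\end{aligned}
\end{equation}

\section{Main Result}

\begin{theorem}\label{main}
From a rational $\epsilon\in(0,1)$ and an effectively closed set $F\subseteq[0,1]$ one can compute an audit game with the following properties, both with two learners and in split form.
\begin{enumerate}
\item[(i)] Every $\alpha\in F$ computes a sequence of actions that gives $\ub_M\ge1-O(M^{\theta-1})$ almost surely against all mean-based learners.
\item[(ii)] For all mean-based learners and every strategy of the optimizer, the following holds almost surely: if $\liminf\ub_M>\epsilon$, then the sequence $(b^t)$ computes a point of $F$.
\end{enumerate}
\end{theorem}

For the proof we first describe $F$ by a polyhedral relation, in a way that tolerates both small errors and an arbitrary starting point.

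\begin{lemma}\label{poly}
From $F$ one can compute an integer $d$, a rational $\rho\in(0,1)$, and a finite family $\mathcal P$ of nonempty rational polytopes in $[0,1]^d\times[0,1]^d$ such that:
\begin{enumerate}
\item[(a)] every $\alpha\in F$ computes sequences $p_k\in[0,1]^d$ and $P_k\in\mathcal P$ with $(p_k,p_{k+1})\in P_k$ for all $k$;
\item[(b)] if $p_k\in\R^d$ and $P_k\in\mathcal P$ satisfy $\operatorname{dist}((p_k,p_{k+1}),P_k)=O(\rho^k)$, then the first coordinate of $p_k$ is $\alpha+O(\rho^k)$ for some $\alpha\in F$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Stack machines.} We use machines with finitely many states and finitely many stacks. Each stack holds an infinite word over $\Sigma=\{0,\dots,L/2-1\}$, where $L\geq4$ is even. An instruction leads from one state to another. It either pushes a given symbol on a given stack, or pops a given symbol (which must be on top), or is a \emph{test}, which changes no stack. A \emph{run} is an infinite sequence of instructions that can be executed from some configuration.

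Put $\phi_a(x)=(2a+x)/L$. The intervals $\phi_a([0,1])$, $a\in\Sigma$, are at distance at least $1/L$ from each other. The \emph{code} of a stack $a_0a_1\dots$ is $\sum_j2a_jL^{-j-1}$, so pushing $a$ applies $\phi_a$ to the code. The codes $x_1,\dots,x_4$ of the first four stacks define a \emph{left reading} $3(x_1+x_2/2)-1$ and a \emph{right reading} $3(x_3+x_4/2)-1$. Every digit in base $L$ has the form $2a+a'$ with $a\in\Sigma$ and $a'\in\{0,1\}$. So by pushing enough symbols one can place a reading in any prescribed open subinterval of $[-1,2]$, whatever the codes in $[0,1]$ were before.

Stack machines simulate Turing machines. Hence we can construct a deterministic machine $\mathcal M$ that behaves as follows when started with a marker $\#\neq1$ on top of each stack. It never stops and never looks below the markers. Its tests are indexed by the pairs $(j,N)$, $N\geq1$, and at test $(j,N)$
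\begin{equation}\label{read}
\text{left reading}\in[l_j,\,l_j+1/N],\qquad\text{right reading}\in[r_j-1/N,\,r_j],
\end{equation}
whichever numbers in $[0,1]$ stand for the codes below the markers.

\emph{A machine that works from every configuration.} Add two stacks $C_0,C_1$, a history stack $H$, and a stack of return addresses. Instruction names are stored on $H$ as words of a fixed length. Let $|C_i|\in\N\cup\{\infty\}$ be the number of consecutive $1$'s on top of $C_i$. The machine $\mathcal W$ consists of two procedures $Q_0,Q_1$, where $Q_i$ is:
\begin{enumerate}
\item Push $\#$ on $C_i$ and on the stacks of $\mathcal M$. Push the name ``start'' on $H$.
\item While the top of $C_{1-i}$ is $1$: pop it; call $Q_{1-i}$; execute the next instruction of $\mathcal M$ and push its name on $H$; push $1$ on $C_i$.
\item While the top of $C_i$ is $1$: pop it; call $Q_{1-i}$; pop a name from $H$ and undo the stack operation of that instruction; push $1$ on $C_{1-i}$.
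\item Pop what line 1 pushed. Return into line 2 or line 3 of $Q_{1-i}$, according to the return address.
\end{enumerate}
The state of $\mathcal M$ is read from the top of $H$. If an operation is impossible, $\mathcal W$ stops.

The \emph{size} of a call of $Q_i$ is the value of $|C_{1-i}|$ when the call is made. A call of finite size $N$ executes the first $N$ instructions of $\mathcal M$ above new markers, restores all stacks, and returns. This follows by induction, since the calls it makes have sizes $0,\dots,N-1$ and then $N-1,\dots,0$. A call of infinite size runs forever and makes calls of every finite size.

We claim that every run of $\mathcal W$ contains calls of arbitrarily large finite size. Suppose not. Then all calls made during the run have finite bounded size, so they return and have no effect. The run begins inside some $Q_i$. It cannot stay in line 2 forever, because the size $|C_i|$ of its calls increases at each iteration. It cannot stay in line 3 forever, because there this size decreases. So it returns into another procedure, which returns in turn, and so on. Suppose that one of these procedures, $Q_i$, resumes with $|C_i|=j$. Whether it resumes in line 2 or in line 3, it makes a call of size at least $j-1$ if $j\geq1$, and it returns with $|C_{1-i}|\ge j+1$. Thus the successive values of $j$ increase and the sizes are unbounded, a contradiction.

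\emph{The polytopes.} Represent the states of $\mathcal W$ by distinct rationals in $[0,1]$. A point $p\in[0,1]^d$ consists of a number $\alpha$, a state coordinate, and one coordinate per stack. To each instruction we associate the set of pairs $(p,p')$ with the appropriate two states, with $x'=\phi_a(x)$ on a stack where $a$ is pushed, with $x=\phi_a(x')$ on a stack where $a$ is popped, and with all other coordinates unchanged. A test gives two polytopes. One has the further constraint that $\alpha$ is at most the left reading, and the other that $\alpha$ is at least the right reading. Let $\rho=1/(2L)$.

For (a), start a call of infinite size from a computable configuration. Each test executed satisfies \eqref{read} for some $(j,N)$. Since $\alpha\in F$, either $\alpha\le l_j$ or $\alpha\ge r_j$, and an approximation of $\alpha$ tells us which. This selects the polytope.

For (b), the first coordinate changes by $O(\rho^k)$ at step $k$, so it equals $\alpha+O(\rho^k)$ for some $\alpha\in[0,1]$. Let $\iota_k$ be the instruction of $P_k$. For large $k$, the final state of $\iota_k$ is the initial state of $\iota_{k+1}$.

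Fix a stack, let $x_k$ now denote its coordinate in $p_k$, and let $h_k$ be the number of pushes minus pops on it before step $k$. Then $x_{k+1}=\psi_k(x_k)+O(\rho^k)$, where $\psi_k$ is $\phi_a$, $\phi_a^{-1}$ or the identity, and has slope $L^{h_k-h_{k+1}}$. If $l>k$ and $h_l\ge h_k$, the error made at step $j\in[k,l)$ is multiplied by $L^{h_{j+1}-h_l}\le L^{j+1-k}$ by time $l$. Since $\rho L=1/2$, summing gives
\begin{equation}\label{shadow}
x_l=\psi_{l-1}\circ\dots\circ\psi_k(x_k)+O(\rho^k),\qquad\text{uniformly in }l .
\end{equation}
Match pushes and pops like parentheses. Suppose that a push of $a$ at a large step $k$ is matched with a pop of $a'$ at step $l$. We show that $a=a'$ by induction on $l-k$. The operations in between cancel by the induction hypothesis, so \eqref{shadow} gives $x_l=\phi_a(x_k)+O(\rho^k)$. Then $x_l$ is within $O(\rho^k)$ of both $\phi_a([0,1])$ and $\phi_{a'}([0,1])$, which forces $a=a'$.

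Hence a tail of $(\iota_k)$ is a run of $\mathcal W$, from stacks that begin with the symbols of the unmatched pops. Fix $(j,N)$. By the claim, there are calls beginning at arbitrarily late steps $k$ that execute test $(j,N)$. By \eqref{shadow}, the readings at that test satisfy \eqref{read} up to $O(\rho^k)$. Letting $k\to\infty$ gives $\alpha\le l_j+1/N$ or $\alpha\ge r_j-1/N$. As $j$ and $N$ are arbitrary, $\alpha\in F$.
\end{proof}

We can now build the game.

\begin{proof}[Proof of Theorem \ref{main}]
Take $d,\rho,\mathcal P$ from Lemma \ref{poly}. Describe each $P\in\mathcal P$ by rational inequalities
\[
\gamma_0+\gamma_1\cdot p+\gamma_2\cdot p'\ge0,\qquad \|\gamma_2\|_1\le1 .
\]
Choose an integer $\Lambda$ with $\Lambda^{1-\theta}>16/\rho$, and put $\mu=\rho\Lambda/8$ and $V=2\Lambda$. Then $\Lambda>16$ and $\Lambda^\theta<\mu/2<\Lambda$. The fine $K$ will be a large integer that depends only on $\Lambda$ and $\epsilon$.

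The state consists of a clock $\tau$, the total credit $\beta$, and three \emph{banks} $X^i=(s^i,w^i,x^i)\in\R\times\R\times\R^d$, $i\in\Z_3$. A bank represents the point $x^i/s^i$ at scale $s^i$, with an allowance $w^i$ for errors.

A command consists of a \emph{phase} $i\in\Z_3$, a polytope $P\in\mathcal P$, a credit $r\in\{0,1\}$, and a vector $\xi\in\{-V,0,V\}^{d+2}$. Its move adds $1$ to $\tau$, $r$ to $\beta$, and $\xi$ to $X^{i+2}$. Write $X^i=(s,w,x)$ and $X^{i+1}=(s',w',x')$. The guards are the linear forms whose nonnegativity expresses
\begin{align}
&s\le\tau\le s',\label{g1}\\
&\Lambda s\le s'\le\Lambda s+w,\label{g2}\\
&\beta\le w\le s,\qquad w'\le\mu w,\label{g3}\\
&\gamma_0s+\gamma_1\cdot x+\gamma_2\cdot x'/\Lambda+w\ge0\quad\text{for each inequality of }P.\label{g4}
\end{align}
Thus in each phase two banks are frozen and compared, while the third can be rewritten. At stage $t$ we have $\tau=t-1$.

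\medskip
\emph{Proof of (i).} Take $(p_k,P_k)$ from Lemma \ref{poly}(a). Put
\[
w_k=(\mu/2)^k,\qquad s_0=1,\qquad s_{k+1}=\Lambda s_k+w_k/2 ,
\]
so that $s_k=\Theta(\Lambda^k)$. Let $X_k=(s_k,w_k,x_k)$, where $x_k\in[0,s_k]^d$ is rational and within $1$ of $s_kp_k$.

Epoch $k$ consists of the stages $s_k\le t<s_{k+1}$. During it the optimizer uses phase $k\bmod3$ and polytope $P_k$. He takes $r=1$ whenever $\beta+1\le w_k/2$. He moves each coordinate of the free bank by $V$ toward the corresponding coordinate of $X_{k+2}$, until it is within $V$ of it. The distance to travel is at most $s_{k+2}\sim\Lambda^2s_k$, and the epoch has about $(\Lambda-1)s_k$ stages. So for large $k$ he finishes in time. Hence, throughout each late epoch $k$, the two frozen banks are $X_k+O(1)$ and $X_{k+1}+O(1)$, and
\[
w_{k-1}/2-1\le\beta\le w_k/2 .
\]

All guards in \eqref{g2}--\eqref{g4} are then at least $w_k/2-O(1)$. For \eqref{g4}, use $x'/\Lambda=(s_k+w_k/(2\Lambda))p_{k+1}+O(1)$. Since $\mu/2>\Lambda^\theta$, this margin exceeds $t^\theta$ for large $k$. The guards \eqref{g1} exceed $t^\theta$ except at $O(s_k^\theta)$ stages at the ends of the epoch. By \eqref{signs}, almost surely only $O(M^\theta)$ of the first $M$ stages are fined. So the balance in epoch $k$ is at least $w_{k-1}/2-O(\Lambda^{\theta k})$, which exceeds $t^\theta$ for large $k$. From then on the auditor plays $1$ except at her mistakes. This proves (i).

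\medskip
\emph{Proof of (ii).} Fix a play with $O(M^\theta)$ mistakes in the first $M$ stages and with $\liminf\ub_M>\epsilon$. Constants in $O(\cdot)$ may depend on the play. The letter $C$ denotes constants that can be computed from $\Lambda$ and $\epsilon$ alone. In particular they do not depend on $K$. We write $s^i(t)$, $\beta(t)$ and so on for the coordinates of $z^{\lfloor t\rfloor}$.

Call stage $t$ \emph{good} if every guard of $b^t$ is at least $-t^\theta$ at $z^t$, and \emph{bad} otherwise. Put
\[
E(t)=1+t^\theta+\#\{\text{bad stages up to }t\}.
\]

\emph{Step 1: the credit bounds the number of bad stages.} Let $t$ be large and $M=\lceil2t/\epsilon\rceil$. The auditor plays $1$ at more than $t$ stages of $(t,M]$, and one of these is not a mistake. At that stage the balance is at least $-M^\theta$. By \eqref{signs}, every bad stage is fined or contains a mistake. Since $\beta$ is nondecreasing,
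\begin{equation}\label{budget}
E(t)\le\frac{\beta(3t/\epsilon)}K+O(t^\theta).
\end{equation}
As $\beta(t)\le t$, we get $E(t)\le4t/(K\epsilon)$ for large $t$.

\emph{Step 2: the phases follow each other in order.} Let $t$ be large and $e=E(3\Lambda t)$. Write $y\lesssim y'$ for $y\le y'+Ce$, and $y\approx y'$ for $|y-y'|\le Ce$. By Step 1, we can take $K$ so large that each of the finitely many error terms $Ce$ below is less than $t/(100\Lambda)$. Up to time $3\Lambda t$, the bad stages together move each coordinate by at most $Ve$.

A good stage $t$ of phase $i$ is an \emph{anchor} if $t\ge2s^i(t)$. We first show that $[t,4t]$ contains an anchor for every large $t$. Suppose not. At a good stage $u\in[t,4t]$ of phase $i$ we then have $s^{i+1}(u)\gtrsim\Lambda u/2$ by \eqref{g2}. At a good stage $u'$ of phase $i+1$ we have $s^{i+1}(u')\lesssim u'$ by \eqref{g1}. Consecutive good stages are at most $e$ apart, so they cannot have phases $i$ and $i+1$, in either order. Any two distinct phases are of this form. Hence all good stages of $[t,4t]$ have the same phase $i$, and $s^i$ varies by at most $Ve$ on this interval. But $s^i\lesssim t$ at the first good stage and $s^i\gtrsim2t$ at the last one, a contradiction.

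Now let $t$ be a large anchor of phase $i$, and put $S=s^{i+1}(t)$. By \eqref{g1}--\eqref{g3},
\begin{equation}\label{scale}
t\lesssim S\lesssim(\Lambda+1)s^i(t)\le(\Lambda+1)t/2 ,
\end{equation}
so $4S\le3\Lambda t$. We claim that no good stage in $[t,4S]$ has phase $i+2$.

Suppose that $u$ is the first one. Only phase $i+2$ changes bank $i+1$, so $s^{i+1}\approx S$ on $[t,u]$. At $u$, guard \eqref{g1} gives
\[
s^{i+2}(u)\lesssim u\lesssim s^i(u).
\]
Since $s^i(t)\le t/2$, bank $i$ has moved by more than $Ve$. So some good stage $v\in(t,u)$ has phase $i+1$. There \eqref{g1} and \eqref{g2} give $v\gtrsim S$ and $s^{i+2}(v)\gtrsim\Lambda S$. Only phase $i$ changes bank $i+2$. By \eqref{g1}, the good stages of phase $i$ in $[v,u)$ occur at times $\lesssim S\lesssim v$, so there are at most $Ce$ of them. Hence $s^{i+2}(u)\gtrsim\Lambda S$. This contradicts $s^{i+2}(u)\lesssim u\le4S$ and proves the claim.

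By the claim, bank $i+1$ varies by at most $Ve$ on $[t,4S]$. Let $t^+$ be the first good stage in $[3S,4S]$. Its phase is not $i+2$, and by \eqref{g1} it is not $i$. So $t^+$ has phase $i+1$. It is an anchor, because $t^+\ge3S\ge2(S+Ve)$.

Iterating, we obtain anchors $t_0<t_1<\cdots$ with consecutive phases and $2t_k\le t_{k+1}\le3\Lambda t_k$. If $t_k$ has phase $i$, write now $(s_k,w_k,x_k)=X^i(t_k)$. Let $P_k$ be the polytope used at $t_k$, and let $e_k=E(3\Lambda t_k)$. We have just seen that $X^{i+1}(t_k)$ is within $Ve_k$ of $(s_{k+1},w_{k+1},x_{k+1})$ in each coordinate. So \eqref{scale} and the guards at $t_k$ give
\begin{align}
&t_k/(2\Lambda)\le s_k\le t_k/2,\qquad s_{k+1}\ge\Lambda s_k/2,\label{a1}\\
&\beta(t_k)\le w_k+e_k,\qquad w_k\le s_k+e_k,\qquad w_{k+1}\le\mu w_k+Ce_k,\label{a2}\\
&|s_{k+1}-\Lambda s_k|\le w_k^++Ce_k,\label{a3}\\
&\gamma_0s_k+\gamma_1\cdot x_k+\gamma_2\cdot x_{k+1}/\Lambda\ge-w_k^+-Ce_k\quad\text{for each inequality of }P_k,\label{a4}
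\end{align}
where $w^+=\max(w,0)$.

\emph{Step 3: the relative errors decay geometrically.} Put
\[
W_k=\sup_{j\ge k}\frac{w_j^+}{s_j},\qquad R_k=\sup_{j\ge k}\frac{e_j}{s_j},\qquad\zeta=(\Lambda/2)^{\theta-1}<\rho/8 .
\]
Both suprema are finite, by Step 1, \eqref{a1} and \eqref{a2}. Let $J$ be the least integer with $2^J\ge9\Lambda/\epsilon$, so that $t_{j+J}\geq 9\Lambda t_j/\epsilon$. By \eqref{budget} and \eqref{a2},
\[
e_j\le\frac{\beta(t_{j+J})}K+O(s_j^\theta)\le\frac{w_{j+J}+e_{j+J}}K+O(s_j^\theta).
\]
Moreover $s_{j+J}\le Cs_j$ and $s_j^{\theta-1}=O(\zeta^j)$. Therefore
\[
R_k\le\frac CK(W_k+R_k)+O(\zeta^k).
\]
From \eqref{a1}, \eqref{a2} and $2\mu/\Lambda=\rho/4$ we also get
\[
W_{k+1}\le\frac\rho4W_k+CR_k .
\]
For $K\geq 2C$, the first inequality gives $R_k\le(2C/K)W_k+O(\zeta^k)$. For $K$ large enough, the second then gives $W_{k+1}\le(\rho/2)W_k+O(\zeta^k)$. This is the last requirement on $K$. It follows that $W_k$ and $R_k$ are $O(\rho^k)$.

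\emph{Step 4: decoding.} The points $p_k=x_k/s_k$ are bounded, since $\|x_k\|_\infty\le Vt_k$. By \eqref{a3}, $x_{k+1}/(\Lambda s_k)=p_{k+1}+O(\rho^k)$. Dividing \eqref{a4} by $s_k$ shows that $(p_k,p_{k+1})$ violates each inequality of $P_k$ by at most $O(\rho^k)$. The distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities \cite{Hof}. So Lemma \ref{poly}(b) applies, and the first coordinate of $p_k$ is $\alpha+O(\rho^k)$ for some $\alpha\in F$.

The states and the set of good stages are computable from $(b^t)$. Given the integer $t_0$, so are all the $t_k$ and $p_k$. A machine whose program contains $t_0$ and an integer bound for the last $O(\cdot)$ therefore computes $\alpha$ from $(b^t)$.
\end{proof}

\begin{remark}
Under a stationary strategy, $z^t/t$ converges almost surely. This is incompatible with Step 2, where a coordinate of size at least about $t$ stays almost constant on $[t,2t]$. So no stationary strategy guarantees more than $\epsilon$. In the split form Hedge has no internal regret, and the guarantee of \cite{DA} then shows that the pessimistic correlated Stackelberg value is at most $\epsilon$. Yet the optimizer can guarantee $1$ whenever $F$ is nonempty.
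\end{remark}

The next two corollaries should be compared with the two parts of Proposition \ref{one}. Both hold in split form as well.

\begin{corollary}\label{value}
Fix a rational $\epsilon\in(0,1)$. No algorithm, given a game with two learners, distinguishes the following two cases: some strategy guarantees $1$ against all mean-based learners; every strategy has $\liminf\ub_M\le\epsilon$ almost surely against all mean-based learners.
\end{corollary}

\begin{proof}
Given a Turing machine, let $(l_j,r_j)=(-1,2)$ if it halts within $j$ steps, and $(l_j,r_j)=(-1,-1/2)$ otherwise. Then $F$ is empty if and only if the machine halts. Apply Theorem \ref{main}.
\end{proof}

\begin{corollary}\label{strategy}
For every rational $\epsilon\in(0,1)$ there is a game $G^*$ with two learners in which some strategy guarantees $1$ against all mean-based learners, while every algorithmic strategy has $\liminf\ub_M\le\epsilon$ almost surely against all algorithmic mean-based learners.

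Moreover, when the learners use Hedge, the following are equivalent for an oracle $X$.
\begin{enumerate}
\item[(a)] $X$ has PA degree.
\item[(b)] In $G^*$, some randomized algorithm with oracle $X$ obtains $\liminf\ub_M>\epsilon$ with positive probability.
\item[(c)] In $G^*$, some sequence of actions computed by $X$ guarantees $1$.
\item[(d)] In every game, with any number of learners, if $v$ can be guaranteed and $\eta>0$, then $X$ computes a strategy that obtains $\liminf\ub_M\ge v-\eta$ with probability at least $1-\eta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $F$ be the set of numbers $\sum_{j\geq0}2\omega_j3^{-j-1}$ with $\omega$ separating. It is nonempty and effectively closed, and each of its points computes the corresponding $\omega$. Let $G^*$ be the game of Theorem \ref{main}. Part (i) of that theorem shows that $1$ can be guaranteed and that (a) implies (c). Each of (c) and (d) implies (b).

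We show that (b) implies (a), for any algorithmic mean-based learners. Taking $X$ computable then proves the first statement. The play is computed from $X$ and from the sequence of all the players' coins. By Theorem \ref{main}(ii), with positive probability it computes a separating sequence. There are countably many machines, so a single machine with oracle $X$ outputs a separating sequence for a set of coin sequences of positive measure. By the Lebesgue density theorem, after fixing finitely many coins we may assume that this measure exceeds $3/4$.

Given $j$, simulate this machine on all finite coin strings until one value $\omega_j\in\{0,1\}$ has appeared as its $j$-th output with probability greater than $1/4$. The search ends, and the value found is the $j$-th bit of some separating sequence. Being separating is a condition on each bit individually, so $\omega$ is separating. By Theorem \ref{PA}, $X$ has PA degree.

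Finally we show that (a) implies (d). We may take $\eta$ rational. Choose a rational $v_1\in(v-\eta,v)$. Under a strategy that guarantees $v$, there is $M_0$ such that
\[
\mathbb P(\ub_M\ge v_1\text{ for all }M\ge M_0)\ge1-\eta .
\]
Every strategy is equivalent to a mixture of pure strategies, so some pure strategy also satisfies this inequality. If a pure strategy violates it, it already does so with $M$ restricted to a finite range. This can be detected from finitely many of its values, because the probabilities used by Hedge are computable. So the pure strategies that satisfy the inequality form a nonempty effectively closed set. By Theorem \ref{PA}, $X$ computes one of them.
\end{proof}

We end with expected payoffs and a known horizon. Let the learners use Hedge with rates $\eta_{t,M}\in(0,1]$ such that $M\min_{t\le M}\eta_{t,M}\to\infty$. This includes both $t^{-1/2}$ and $M^{-1/2}$. Let $v_M$ be the maximum of $\mathbb E[\ub_M]$ over the optimizer's strategies.

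\begin{theorem}\label{finite}
Fix $\epsilon\in(0,1)$. No algorithm, given a game with two Hedge learners, distinguishes the case $v_M\to1$ from the case where $v_M\le\epsilon$ for all $M$. This holds even when the numbers of actions are constants depending only on $\epsilon$. It also holds for a constant number of learners with two actions each.
\end{theorem}

\begin{proof}
The following problem is undecidable for some fixed $d$ \cite{Pa,BC}. We are given rational stochastic $d\times d$ matrices $T_1,T_2$, a rational probability row vector $\pi$, a column $\chi\in\{0,1\}^d$, and a rational $\lambda\in[0,1]$. We ask whether some product $T_\omega=T_{\omega_1}\cdots T_{\omega_k}$, $k\geq0$, satisfies $\pi T_\omega\chi>\lambda$.

We build an audit game with $K=2$. The state consists of six banks in $\R^d$, indexed by $(i,j)\in\Z_3\times\{1,2\}$, and one bank $*$ in $\R$. We draw arcs $(i,j)\to(i+1,j')$ with matrix $T_{j'}$, and arcs $(i,j)\to*$ with matrix $\chi$. Any two banks are joined by at most one arc. The commands are the following, with no credit and no guard unless stated.
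\begin{itemize}
\item \emph{Wait}: do nothing. \emph{Discard}: subtract $1$ from a chosen coordinate.
\item \emph{Buy}: add $\pi$ to bank $(0,1)$, with credit $-\lambda$.
\item \emph{Transfer} from coordinate $q$ along an arc $Y\to Y'$ with matrix $T$: subtract $1$ from $Y_q$ and add row $q$ of $T$ to $Y'$. The guards are $Y_q$, and $-y$ for each coordinate $y$ outside $Y$ and $Y'$.
\item \emph{Sell}: subtract $1$ from bank $*$, with credit $1$. The guards are the coordinate of $*$, and $-y$ for each other coordinate $y$.
\end{itemize}
Choose $m$ with $\delta:=(3/4)^m\le\epsilon/3$. Replace each bit of each learner by $m$ copies, and add up the corresponding payoffs. A stage is fined if any copy of the bit of one of its guards is $0$. The optimizer receives the product of the auditor's bits. Under Hedge the bits are independent given the past, whether they belong to two learners or to separate ones. A bit whose guard or balance equals $y$ is $1$ with probability $1/(1+e^{-\eta_{t,M}y})$.

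Suppose first that $\pi T_\omega\chi=\lambda+g$ with $g>0$, for a word $\omega$ of length $k$. Fix a small $\kappa>0$. Put $S=\lfloor\kappa M\rfloor$, and choose an integer $H=o(M)$ with $H\min_t\eta_{t,M}\to\infty$. The optimizer buys $S$ times, and lowers all coordinates of the other banks to $-H$ by discarding. He then follows the arcs labelled by $\omega$, and then the arc to $*$. On each arc $Y\to Y'$ and for each $q$, he transfers while $Y_q\ge H$ and then discards until $Y_q\le-H$. Finally he sells while bank $*$ holds at least $H$, and then waits.

Each arc introduces an error $O(H)$. So he reaches the waiting period after at most $(k+3)S+O(H)$ stages, with total credit $gS-O(H)$. Every guard used is at least $H$, so the expected number of fines is $o(M)$. With probability tending to $1$, the balance during the waiting period is at least $gS/2$. Hence $\liminf v_M\ge1-(k+3)\kappa$. Since $\kappa$ is arbitrary, $v_M\to1$.

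Suppose now that $\pi T_\omega\chi\le\lambda$ for all $\omega$. For $y\ge0$, put $h_Y(y)=\sup_\omega yT_\omega\chi$ on the six banks, and $h_*(y)=y$. These functions are monotone, subadditive and at most $\|y\|_1$. Along each arc $Y\to Y'$ with matrix $T$ we have $h_{Y'}(yT)\le h_Y(y)$. Writing $Y^+$ for the positive part of the content of bank $Y$, define
\[
\Phi(z)=\max_{Y\to Y'}h_{Y'}\bigl(Y^+T+(Y')^+\bigr).
\]
Then $\Phi\ge0$ and $\Phi(0)=0$. Call a stage \emph{legal} if all guards of its command are at least $1$. Every command satisfies $r+\Delta\Phi\le1$, where $\Delta\Phi$ is the change in $\Phi$. We check that $r+\Delta\Phi\le0$ at legal stages.

Waiting and discarding do not raise $\Phi$, and buying raises it by at most $h_{(0,1)}(\pi)\le\lambda$. At a legal sale, $\Phi$ is the content of bank $*$ and drops by $1$. At a legal transfer along $Y\to Y'$, all other banks have zero positive part. The term of this arc does not increase, because $Y_q\ge1$. The terms of the arcs that do not touch $Y'$ do not increase either. The remaining terms are at most $h_{Y'}((Y')^+)$, which is at most the term of the arc used.

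Summing, the total credit is at most the number of illegal stages. Since $K=2$, the balance at stage $t$ is at most
\[
N_t=\#\{\text{illegal unfined stages before }t\}-\#\{\text{illegal fined stages before }t\}.
\]
Given the past and the command, an illegal stage escapes the fine with probability at most $(1+e^{-1})^{-m}\le\delta$. So $((1-\delta)/\delta)^{N_t}$ is a supermartingale. The probability that $N_t$ is ever positive is therefore at most $\delta/(1-\delta)\le2\delta$. When the balance is not positive, the optimizer is paid with conditional probability at most $2^{-m}\le\delta$. His expected payoff at every stage is thus at most $3\delta\le\epsilon$.
\end{proof}

\begin{remark}
For learners with no internal regret, our games use a large number of players with two actions each. We do not know whether two learners suffice for a standard no-internal-regret algorithm with many actions.
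\end{remark}

\end{document}
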